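# Common Sense Learning and Planning in POMDPs without Error Blow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba (2016) showed how to find decision tree policies for a factored POMDP from the traces of an exploration policy. With $n$ fluents, horizon $T$ and Strahler number $s$, the policy found may fail $(nT)^{s-1}$ times as often as the best tree. He asked whether choosing actions on-line could remove this factor. We show that it can. We construct a policy whose failure probability exceeds the best provable failure probability of a tree by at most any given $\gamma>0$. For fixed $s$ and inverse-polynomial $\gamma$, the time is $2^{\tilde O((nT)^{1/3})}$ times a polynomial in the remaining parameters. We also show that this task is polynomially equivalent to agnostic learning of conjunctions, so known hardness assumptions rule out polynomial time. Finally, we obtain the original guarantee with about half the original exponent in the running time, from a nearly optimal number of traces that is logarithmic rather than linear in $nT$.

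**Keywords:** POMDPs, Decision Tree Policies, PAC-Semantics, Agnostic Learning

## 1. Introduction

An agent that has watched an environment for a long time may be able to act well in it without being able to model it. Juba (2016) made this precise for partially observed Markov decision processes (POMDPs). His agent receives traces of an exploration policy, a knowledge base $\Phi$, and a goal. It must find a good policy whenever some decision tree uses well-explored actions and provably reaches the goal, given rules that are almost always seen to hold.

His main theorem (Theorem 10 of that paper) solves this problem in polynomial time for trees and proofs of fixed Strahler number $s$. However, if the rules fail with probability $\epsilon$, the resulting policy may fail with probability of order $(nT)^{s-1}\epsilon$. Rules that hold 99% of the time thus yield no guarantee in a domain of even moderate size. Removing this blow-up is the first open problem of that paper, and it is our main subject.

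### 1.1 Formulation of the Problem

We keep Juba's inputs, but allow the output to be any program that chooses the next action from the history so far. The *error* of a policy is the probability that it stops at a history which is poorly explored, or from which the goal cannot be proved. We seek a policy whose error is within $\gamma$ of that of the best tree. We assume nothing about the dynamics, and the best tree need not be close to an optimal policy.

### 1.2 Techniques and Results

In the table, $s$ is fixed, $\mu$ is the probability with which the tree's actions are explored, and $m$ is the number of traces. We suppress the confidence, the goal size and the number of actions. Theorem 6 is quoted for one set of rules serving all branches and for inverse-polynomial $\gamma$.

| | Failure probability | Traces | Time |
|---|---|---|---|
| Juba (2016) | $O((nT)^{s-1}(\epsilon+\gamma))$ | $O\big(\frac{nT+\log(1/\mu)}{\mu^2\gamma^2}\big)$ | $O(m\lvert\Phi\rvert(nT)^{4(s-1)})$ |
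| Theorem 6 | $\epsilon+\gamma$ | at most the time | $\mathrm{poly}(\lvert\Phi\rvert,1/\mu)\,2^{\tilde O((nT)^{1/3})}$ |
| Theorem 12 | $O((nT)^{s-1}(\epsilon+\gamma))$ | $O\big(\frac{\log(nT/\mu)}{\mu\gamma}\big)$ | $O(mT\lvert\Phi\rvert(nT)^{2(s-1)})$ |

The blow-up arises because a greedy search accepts many branches, each with its own allowance of error. Our main algorithm never selects branches. It improves a randomized policy by exponential weights, using estimates of that policy's action values. The true values may be too complicated to learn. But to compete with a tree, the estimates need only be correct *on average over the histories reaching each node of the tree*. These sets are conjunctions. Adapting an idea of Diakonikolas, Kane and Ren (2025), we build from the traces a dictionary of subexponential size that approximately spans them, and we correct the estimates against this dictionary.

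Theorem 11 shows that the complexity of the problem is exactly that of agnostically learning conjunctions, up to polynomial reductions. We do not reduce the blow-up in polynomial time. In that regime our improvements are to the sample size and the running time.

## 2. Preliminaries

We count arithmetic operations at unit cost, and take $\mu,\gamma,\delta\in(0,1)$ and $s\ge2$.

### 2.1 Factored POMDPs

A state assigns values to $n$ Boolean fluents. An observation $o\in\{0,1,*\}^n$ shows the state with some entries masked. Actions come from a finite set $A$. A *history* of length $t\le T+1$ is a sequence $h=(o^{(1)},a^{(1)},\dots,o^{(t)})$. We write $h_i$ for its prefix of length $i$ and $\sigma(h)$ for its sequence of actions.

A policy maps histories to distributions on $A\cup\{\mathsf{stop}\}$. At length $T+1$, every choice counts as stopping. The policy *fails* if the goal DNF $G$ is false in the state where it stops.

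Let $\lambda(h)$ be the probability of the observations in $h$ when the actions $\sigma(h)$ are executed. For each action sequence $\sigma$,
$$\sum_{h:\,\sigma(h)=\sigma}\lambda(h)=1. \tag{1}$$
A policy $\pi$ produces $h$ with probability $\lambda(h)\prod_{i<t}\pi(a^{(i)}\mid h_i)$.

The learner receives independent *weighted traces*: histories of length $T+1$ produced by an exploration policy $\Pi^*$, together with the probability of each action taken. It can therefore compute $p(h)=\prod_{i<t}\Pi^*(a^{(i)}\mid h_i)$ for each prefix $h$ of a trace.

**Definition 1 (Typical histories)** A history $h$ is *$\mu$-typical* if $p(h)\ge\mu$.

Juba calls an action sequence $\mu$-typical if its *overall* probability under $\Pi^*$ is at least $\mu$. The two notions agree when $\Pi^*$ ignores its observations. Otherwise some condition on $p(h)$ is necessary, and his proof implicitly uses one when it discards traces of weight above $4/\mu$.

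To see the necessity, let a uniform $x\in\{1,2,3\}$ be observed, and let $\Pi^*$ take action $x$. Every action has overall probability $1/3$. Suppose that action $x$ succeeds when $x\le2$, and that exactly one action, either 1 or 2, succeeds when $x=3$. A perfect tree exists, but the traces do not reveal which it is.

### 2.2 Decision Tree Policies

There are $N=3n(T+1)$ *tests* $[o_i^{(t)}=b]$. A *literal* is a test or its negation.

**Definition 2 (Decision tree policy)** A *decision tree policy* has binary nodes that test the current observation, unary nodes that take an action, and leaves at which it stops. Each path contains at most $T$ actions.

A leaf has *Strahler number* 1. Any other node has the maximum of its children's numbers, plus one if it has two children with equal numbers. The Strahler number of a tree is that of its root.

Deleting tests that repeat along a path does not change a policy or raise its Strahler number. After this pruning, a Strahler-$s$ tree has at most
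$$H=\sum_{j<s}\binom Nj\le e^6(nT)^{s-1}$$
leaves (Ehrenfeucht and Haussler, 1989, Lemma 1).

Action nodes and leaves are *decision nodes*. A tree with $B$ leaves has at most $B(T+1)$ of them. For a decision node $z$, let $a_z$ be the choice made there. Let $c_z(h)=1$ if $\sigma(h)$ is the sequence of actions above $z$ and $h$ satisfies the literals above $z$, and let $c_z(h)=0$ otherwise. The tree arrives at $z$ with history $h$ with probability $\lambda(h)c_z(h)$.

### 2.3 Reasoning in PAC-Semantics

The knowledge base $\Phi$ is a CNF over time-indexed fluents, tests and actions. We take it to hold with probability one under $\Pi^*$. A history is a partial assignment to these variables. A CNF is *witnessed* on $h$ if $h$ makes a literal true in each clause. We write $G^{(t)}$ for the goal at time $t$.

We use two known facts about treelike resolution (Kullmann, 1999; Juba, 2013). First, if a CNF $F$ on $v$ variables has a refutation of Strahler number at most $s$, then so does every restriction of $F$. Second, the existence of such a refutation can be decided in time $O(|F|v^{2(s-1)})$. We write $t_s$ for this time when $F=\Phi\wedge\neg G^{(t)}$. As in Juba (2016), comparisons take $v=O(nT)$.

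**Definition 3 (Error)** For $h$ of length $t$, put $\mathrm{cert}(h)=1$ if $\Phi\wedge\neg G^{(t)}$ restricted by $h$ has a Strahler-$s$ treelike refutation, and put $\mathrm{cert}(h)=0$ otherwise. Let $R(h)=\mathrm{cert}(h)\,\mathbf 1[p(h)\ge\mu]$. The *error* of a policy $\pi$ is $\mathrm{err}(\pi)=1-\mathbb E\,R(h)$, where $h$ is the history at which $\pi$ stops.

The hypothesis of Juba's theorem is the following.

**Definition 4 (Supported policy)** A tree $\Pi$ is *$\epsilon$-supported* if each leaf $z$, say at time $t$, has a CNF $\psi_z$ such that

- $\psi_z$ is witnessed with probability at least $1-\epsilon$ on a run of $\Pi$, and
- $\Phi\wedge\psi_z\wedge\neg G^{(t)}$, together with the literals and actions above $z$, has a Strahler-$s$ treelike refutation.

It is *jointly* $\epsilon$-supported if one CNF serves for all leaves.

**Lemma 5**

1. If $p(h)\lambda(h)>0$ and $\mathrm{cert}(h)=1$, then a policy stopping at $h$ almost surely achieves $G$. In particular, $\pi$ fails with probability at most $\mathrm{err}(\pi)$.
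2. An $\epsilon$-supported tree reaches any given leaf with $\mathrm{cert}=0$ with probability at most $\epsilon$. For a jointly $\epsilon$-supported tree, these probabilities sum to at most $\epsilon$.

**Proof** For the first part, $h$ occurs under $\Pi^*$ and $\Phi$ holds almost surely, so soundness of resolution gives $G^{(t)}$ almost surely given $h$. The conditional law of the state given $h$ does not depend on the policy.

For the second part, suppose that $h$ reaches $z$ and witnesses $\psi_z$. Restricting by $h$ removes $\psi_z$ and the clauses describing the path. By closure under restrictions, $\mathrm{cert}(h)=1$. ∎

## 3. Learning and Planning without Blow-up

**Theorem 6 (Competing with decision tree policies)** There is an algorithm that, given $\Phi,G,A,T,s,B,\mu,\gamma,\delta$ and weighted traces of an arbitrary policy $\Pi^*$, returns with probability $1-\delta$ a policy $\hat\pi$ such that
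$$\Pr[\hat\pi\text{ fails}]\le\mathrm{err}(\hat\pi)\le\min_\Pi\mathrm{err}(\Pi)+\gamma ,$$
where $\Pi$ ranges over decision tree policies with at most $B$ leaves. The running time, the number of traces, and the time $\hat\pi$ takes to choose an action are at most
$$t_s\cdot\mathrm{poly}\Big(N,B,|A|,\frac1\mu,\frac1\gamma,\log\frac1\delta\Big)\cdot\exp\Big(O\Big(N^{1/3}\log^{2/3}\frac{NB}{\gamma}\,\log^2N\Big)\Big).$$

Taking $B=H$ and applying Lemma 5 gives the direct comparison with Juba's theorem.

**Corollary 7** Suppose that some Strahler-$s$ tree produces only $\mu$-typical histories and is jointly $(\epsilon-\gamma)$-supported. Then with probability $1-\delta$, the algorithm returns a policy that achieves $G$ with probability at least $1-\epsilon$. The exponential factor in its running time is $\exp\big(\tilde O((nT)^{1/3}(s+\log\frac1\gamma)^{2/3})\big)$.

If the tree has $b$ leaves with separate CNFs, the failure probability is at most $b(\epsilon-\gamma)+\gamma$. The first term is then the bound that the hypothesis gives for the tree itself.

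For the proof, fix a minimizing tree $\Pi$ and put
$$K=|A|+1,\qquad \kappa=\frac{\mu}{T+1},\qquad \beta=\frac{\mu\kappa}{2},\qquad \alpha=\frac{\gamma}{2B(T+1)} .$$
For a function $F$ on histories, let
$$\langle F\rangle=\sum_{h:\,p(h)\ge\mu}\lambda(h)F(h).$$
Let $\omega(h)=\mu/p(h)$ if $h$ is $\mu$-typical, and $\omega(h)=0$ otherwise. If $h$ is a prefix of a trace with uniformly random length, then
$$\mathbb E[\omega(h)F(h)]=\kappa\langle F\rangle,\qquad\text{and hence}\qquad\langle1\rangle\le1/\kappa. \tag{2}$$

**Definition 8 (Auditor)** A *$\tau$-auditor* for $\Pi$ receives independent pairs $(h,Z)$ with $|Z|\le1$. It is promised that, for some unknown $g$ with $|g|\le2$, we have $\mathbb E[f(h)Z]=\beta\langle fg\rangle$ for all $f$. It must do one of two things:

- return a program computing a function $f$ with $|f|\le1$ and $\langle fg\rangle\ge\tau$; or
- *pass*, which is allowed only if $\langle c_zg\rangle\le\alpha$ for every decision node $z$ of $\Pi$.

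We need two lemmas. The first reduces planning to auditing by means of Algorithm 1. There, $q_k(h)$ and $\pi_k(\cdot\mid h)$ are vectors indexed by the $K$ choices, $e_a$ is a standard basis vector, and clipping is coordinatewise to $[0,1]$.

> **Algorithm 1**
>
> Set $k_0=\lceil2(T+1)^2\ln K/\gamma^2\rceil$ and $\eta=\sqrt{8\ln K/k_0}$.
>
> For $k=1,\dots,k_0$:
>
> 1. Define $\pi_k(a\mid h)\propto\exp\big(\eta\sum_{j<k}q_j(h)_a\big)$ and $d_{k,a}(h)=e_a-\pi_k(\cdot\mid h)$. Set $q_k=0$.
> 2. For each choice $a$, run the auditor on fresh pairs $(h,Z_a)$, as defined in (3) below.
> 3. If the run for some $a$ returns $f$, replace $q_k$ by $\mathrm{clip}\big(q_k+\frac{\kappa\tau}2f\,d_{k,a}\big)$ and go to step 2.
>
> Return the policy $\hat\pi$ that draws $k$ uniformly at the start and then follows $\pi_k$.

**Lemma 9** If all the auditor's answers are correct, Algorithm 1 makes at most $2K/(\kappa\tau)^2$ updates for each $k$, and $\mathrm{err}(\hat\pi)\le\mathrm{err}(\Pi)+\gamma$.

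**Proof** Let $Q_k(h)_a\in[0,1]$ be the expected final value of $R$ when we choose $a$ at $h$ and then follow $\pi_k$. Since $p$ cannot increase along a history, $Q_k(h)=0$ unless $h$ is $\mu$-typical. Put
$$g_a=d_{k,a}\cdot(Q_k-q_k).$$
Then $|g_a|\le2$ and $\|d_{k,a}\|_2^2\le2$.

*Sampling.* Draw a trace and a uniform $t\le T+1$, and let $h=h_t$. Let $\pi^a$ choose $a$ at time $t$ and follow $\pi_k$ afterwards, with stopping probability 1 at time $T+1$. Set
$$Y_a=\sum_{u=t}^{T+1}R(h_u)\,\pi^a(\mathsf{stop}\mid h_u)\prod_{i=t}^{u-1}\frac{\pi^a(a^{(i)}\mid h_i)}{\Pi^*(a^{(i)}\mid h_i)} .$$
Every extension of $h$ with $R=1$ has $p>0$, so importance weighting gives $\mathbb E[Y_a\mid h]=Q_k(h)_a$. In each nonzero term the product of the denominators is at least $p(h_u)\ge\mu$. The numerators sum to at most 1, because $\pi^a(a^{(i)}\mid h_i)\le1-\pi^a(\mathsf{stop}\mid h_i)$. Thus $0\le Y_a\le1/\mu$. Define
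$$Z_a=\frac\mu2\,\omega(h)\;d_{k,a}(h)\cdot\big(Y-q_k(h)\big). \tag{3}$$
Then $|Z_a|\le1$, and (2) gives $\mathbb E[f(h)Z_a]=\beta\langle fg_a\rangle$. So the auditor's promise holds with $g=g_a$.

*Termination.* The potential $\langle\|Q_k-q_k\|_2^2\rangle$ is initially at most $K/\kappa$. Clipping cannot increase it, so each update lowers it by at least
$$\kappa\tau\langle fg_a\rangle-\frac{(\kappa\tau)^2}{4}\cdot2\langle1\rangle\ \ge\ \frac{\kappa\tau^2}2 .$$
This bounds the number of updates. From now on $q_k$ denotes the final estimate, for which all $K$ audits pass.

*Performance.* Let $V_k(h)=\pi_k(\cdot\mid h)\cdot Q_k(h)$. Along a run of $\Pi$, the entry of $Q_k(h_t)$ for the choice made is the conditional expectation of $V_k(h_{t+1})$, or is $R(h_t)$ if $\Pi$ stops. Telescoping gives
$$\mathrm{err}(\pi_k)-\mathrm{err}(\Pi)=\sum_z\langle c_z\,d_{k,a_z}\cdot Q_k\rangle ,$$
where $z$ ranges over the decision nodes of $\Pi$. Atypical histories contribute nothing, since $Q_k$ vanishes on them. Because the audits pass,
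$$\mathrm{err}(\pi_k)-\mathrm{err}(\Pi)\le\sum_z\langle c_z\,d_{k,a_z}\cdot q_k\rangle+B(T+1)\alpha. \tag{4}$$

At each fixed $h$, the distributions $\pi_k(\cdot\mid h)$ are those of exponential weights on the gain vectors $q_k(h)\in[0,1]^K$. The regret bound for this algorithm holds for every sequence of gains (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), and reads
$$\sum_kd_{k,a}(h)\cdot q_k(h)\le\sqrt{k_0\ln K/2}\qquad\text{for all }h,a .$$
Also $\sum_z\langle c_z\rangle\le T+1$, since a run makes at most $T+1$ decisions. Averaging (4) over $k$ gives
$$\mathrm{err}(\hat\pi)-\mathrm{err}(\Pi)\le(T+1)\sqrt{\frac{\ln K}{2k_0}}+\frac\gamma2\le\gamma .\qquad∎$$

The second lemma constructs the dictionary. Treating each action sequence separately keeps $\mu$ out of the exponent.

**Lemma 10** Let $\xi\in(0,1)$, $M=2N$, $L=\lceil\ln(20M/\xi+1)\rceil$ and $E=M^{1/3}L^{2/3}\log^2M$. In time $\mathrm{poly}(N,1/\mu,1/\xi,\log(B/\delta))\,e^{O(E)}$, we can construct from weighted traces a family $\mathcal F$ of Boolean functions on histories, and a number $W=e^{O(E)}$, with the following property. With probability $1-\delta/2$, every decision node $z$ of $\Pi$ has coefficients $(b_f)_{f\in\mathcal F}$ such that
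$$\sum_f|b_f|\le W\qquad\text{and}\qquad\Big\langle\Big|c_z-\sum_fb_ff\Big|\Big\rangle\le2\xi .$$

**Proof** Let $w=\min\{M,\lceil M^{2/3}L^{1/3}\rceil\}$.

*A polynomial.* We first find a polynomial $P$ with $P(0)=1$ and $|P(y)|\le\xi$ for $y=1,\dots,w$. If $L\ge M$, then $w=M$, and we take $P(y)=\prod_{i=1}^M(1-y/i)$.

Otherwise $L<w$. Let $C_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt{wL}\,(1+\ln w)/2\rceil$, and take
$$P(y)=\prod_{i=1}^L\Big(1-\frac yi\Big)\cdot\frac{C_D\big(\frac{w+L-2y}{w-L}\big)}{C_D\big(\frac{w+L}{w-L}\big)} .$$
This vanishes at $1,\dots,L$. At integers $L<y\le w$, the product has absolute value at most $w^L$ and the numerator at most 1. The denominator is at least
$$\frac12\Big(\frac{\sqrt w+\sqrt L}{\sqrt w-\sqrt L}\Big)^D\ge\frac12e^{2D\sqrt{L/w}}\ge\frac12e^Lw^L .$$
Hence $|P(y)|\le2e^{-L}\le\xi$. In both cases $d=\min\{w,\deg P\}$ satisfies $d\log M=O(E)$. Put $W=(2M+1)^d$.

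*The family.* Let $x(h)$ be the set of literals, for times up to the length of $h$, that are false on $h$. One *trial* draws $m_0=\lceil4M/(\mu\xi)\rceil$ traces and keeps each prefix $h$ independently with probability $\omega(h)$. For a set $X$ of histories with a common action sequence, each trace contributes a kept member of $X$ with probability $\mu\langle\mathbf 1_X\rangle$.

Consider each action sequence $\sigma$ with at least one and at most $20M/\xi$ kept histories. For each set $J$ of fewer than $M/w$ of these histories, let $U_J$ be the set of literals outside $\bigcup_{h'\in J}x(h')$. For each set $I$ of at most $d$ literals, add to $\mathcal F$ the function
$$f_{\sigma,J,I}(h)=\mathbf 1[\sigma(h)=\sigma]\cdot\mathbf 1\big[|x(h)\cap U_J|\le w\big]\cdot\mathbf 1[I\subseteq x(h)] .$$
There are at most $m_0(T+1)$ sequences $\sigma$ and at most $W$ sets $I$. If $w=M$ then $J$ is empty. Otherwise there are at most $e^{LM/w}\le e^{M^{1/3}L^{2/3}}$ sets $J$ for each $\sigma$. We run $O(\log(BN/\delta))$ trials, which gives the stated time.

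*Approximation.* Fix $z$, and let $\sigma$ and $S$ be the actions and literals above it. Then
$$c_z(h)=\mathbf 1[\sigma(h)=\sigma]\cdot\mathbf 1[x(h)\cap S=\emptyset].$$
If $\langle c_z\rangle\le\xi$, zero coefficients suffice. Otherwise we show that each trial serves $z$ with probability at least $1/3$. A union bound over $z$ then completes the proof.

For the analysis, start with $J=\emptyset$ and read the traces in order. Call $h$ *heavy* if $c_z(h)=1$ and $|x(h)\cap U_J|>w$. As long as $\langle\mathbf 1_{\rm heavy}\rangle>\xi$, wait for a kept heavy history and add it to $J$.

Each addition removes more than $w$ literals from $U_J$, and removes none from $S$. So $|J|<M/w$ and $S\subseteq U_J$ throughout. Each wait has mean at most $1/(\mu\xi)$. By Markov's inequality, the process ends within $m_0$ traces except with probability $1/4$.

By (1), the expected number of kept histories for $\sigma$ is at most $\mu m_0\le5M/\xi$. This number therefore exceeds $20M/\xi$ with probability at most $1/4$. It is zero with probability at most $(1-\mu\xi)^{m_0}\le e^{-4}$. So with probability at least $1/3$, the process ends and $\mathcal F$ contains every $f_{\sigma,J,I}$ for the final $J$.

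In that event, put
$$\tilde c(h)=\mathbf 1[\sigma(h)=\sigma]\cdot\mathbf 1\big[|x(h)\cap U_J|\le w\big]\cdot P(|x(h)\cap S|).$$
Where both indicators are 1, we have $|x(h)\cap S|\le w$, so $|\tilde c-c_z|\le\xi$. By (1), these histories have mass at most 1. Elsewhere the two functions differ only on heavy histories, which have mass at most $\xi$. Thus $\langle|c_z-\tilde c|\rangle\le2\xi$.

Finally, Newton's formula $P(y)=\sum_j\Delta^jP(0)\binom yj$ gives
$$\tilde c=\sum_{I\subseteq S,\ |I|\le d}\Delta^{|I|}P(0)\,f_{\sigma,J,I}.$$
Since $|P|\le1$ on $\{0,\dots,w\}$, the forward differences satisfy $|\Delta^jP(0)|\le2^j$ for $j\le d$. The coefficients therefore have total absolute value at most $W$. ∎

**Proof (of Theorem 6)** Construct $\mathcal F$ with $\xi=\alpha/8$, put $\tau=\alpha/(6W)$, and run Algorithm 1 with the following auditor. It estimates $\langle fg\rangle$ to within $\tau$ for every $f\in\mathcal F$. By Hoeffding's inequality, $O(\log(|\mathcal F|/\delta')/(\beta\tau)^2)$ pairs suffice with probability $1-\delta'$. If some estimate has absolute value at least $2\tau$, the auditor returns $f$ or $-f$ according to its sign. Otherwise it passes.

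*Correctness.* A returned function has correlation at least $\tau$ with $g$. If the auditor passes, then $|\langle fg\rangle|\le3\tau$ throughout $\mathcal F$. By Lemma 10 and $|g|\le2$,
$$\langle c_zg\rangle\le3\tau W+4\xi=\alpha\qquad\text{for all }z.$$
Lemma 9 bounds the number of audits, and we abort if that bound is exceeded. Choose $\delta'$ to be $\delta/2$ divided by this bound. The guarantee then follows from Lemmas 9 and 5.

*Time complexity.* We store only the list of updates. Replaying it at a single history $h$ computes every $q_k(h)$ and $\pi_k(\cdot\mid h)$, and needs no knowledge of $\Pi^*$. Each pair $(h,Z_a)$ needs at most $T+1$ such evaluations and $T+1$ proof searches. The total time is $t_s$ times a polynomial in $N,K,1/\mu,1/\alpha,W,|\mathcal F|$ and $\log(1/\delta)$. Since $L=O(\log(NB/\gamma))$, this is the stated bound. ∎

### 3.1 Discussion

The superpolynomial factor in Theorem 6 comes from a classical problem. An *agnostic learner for conjunctions* receives examples from an arbitrary distribution on $\{0,1\}^k\times\{0,1\}$. It returns a classifier, of any form, whose error is within a given additive accuracy of that of the best conjunction.

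**Theorem 11 (Equivalence with agnostic learning)**

1. The guarantee of Theorem 6 can be achieved with polynomial overhead and polynomially many calls to any agnostic learner for conjunctions, on $O(T(n+\log|A|))$ variables and with accuracy $\alpha\beta/4$.
2. Any algorithm achieving that guarantee for $T=1$, $|A|=s=2$ and $\mu=1/2$ yields an agnostic learner for conjunctions on $n-2$ variables, with polynomial overhead.

**Proof** For the first part, encode $h$ by its tests and by its actions in binary, with a blank symbol for actions not yet taken. Each $c_z$ is then a conjunction. Given $(h,Z)$, label $h$ by $y=1$ with probability $(1+Z)/2$. A Boolean function $f$ then has error
$$\mathbb E\,y-\mathbb E[fZ]=\mathbb E\,y-\beta\langle fg\rangle .$$
So the learner returns $f$ with $\langle fg\rangle\ge\max_z\langle c_zg\rangle-\alpha/4$. Estimate $\langle fg\rangle$ to within $\alpha/4$. Return $f$ if the estimate is at least $\alpha/2$, and pass otherwise. This is an $(\alpha/4)$-auditor, so Lemma 9 applies.

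For the second part, let the initial state consist of an example $(x,y)$ and a goal fluent set to 0, with only $y$ masked. Action $a\in\{0,1\}$ sets the goal fluent to $\mathbf 1[a=y]$. Let $\Phi$ be empty and $\Pi^*$ uniform, so that traces can be simulated from examples. Each conjunction gives a tree of Strahler number at most 2, with at most $n$ leaves and the same error.

The first action of the returned policy (0 if it stops at once) is a randomized classifier whose error is at most the policy's failure probability. By Markov's inequality, fixing its coins at random raises the error by at most $\gamma$ with probability at least $\gamma/2$. Trying $O(\gamma^{-1}\log(1/\delta))$ settings and validating them gives a deterministic classifier with excess error $O(\gamma)$. ∎

Conjunctions have no polynomial-time agnostic learner under the random $K$-SAT assumption of Daniely and Shalev-Shwartz (2016), or under the local pseudorandom generator assumption of Daniely and Vardi (2021). Under either assumption, the guarantee of Theorem 6 cannot be achieved in polynomial time, even by choosing actions on-line.

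## 4. Polynomial-Time Planning from Fewer Traces

We now return to polynomial time and to trees as output. Call $\Pi^*$ *$\mu$-steady* if $p(h)\ge\mu/4$ whenever $\lambda(h)>0$ and $\sigma(h)$ has overall probability at least $\mu/4$. Every policy that ignores its observations is steady. Steadiness is the condition that justifies the truncation of weights discussed in Section 2.1.

**Theorem 12 (Finding trees from few traces)** Let $\Pi^*$ be $\mu$-steady. Suppose there is an $\epsilon$-supported Strahler-$s$ tree $\Pi$ whose action sequences each have overall probability at least $\mu$. Given $\epsilon$, the other parameters, and
$$m=O\Big(\frac1{\mu\gamma}\Big(s\log N+\log\frac1{\mu\delta}\Big)\Big)$$
weighted traces, we can find with probability $1-\delta$ a Strahler-$s$ tree that fails with probability at most $4H(\epsilon+\gamma)$. The running time is $O\big(mT(t_s+(2N^2)^{s-1})\big)$.

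**Proof** We use the following Chernoff bounds. If $X$ is a sum of independent variables in $[0,b]$, then $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/(8b)}$, and $\Pr[X\ge2\nu]\le e^{-\nu/(3b)}$ for every $\nu\ge\mathbb EX$.

Draw two batches of $m$ traces. Let $\mathcal A$ be the set of action sequences that begin at least a $\mu/2$ fraction of the first batch, so $|\mathcal A|\le2(T+1)/\mu$. We claim that, with probability $1-\delta/3$, $\mathcal A$ contains every sequence of probability at least $\mu$ and none of probability below $\mu/4$.

Indeed, there are at most $1/\mu$ maximal sequences of the first kind. The minimal sequences of the second kind are disjoint events, and can be merged into at most $9/\mu$ groups of probability at most $\mu/4$ each. So the claim fails with probability at most $(10/\mu)e^{-m\mu/12}$. Assume that it holds. We consider only trees whose action sequences lie in $\mathcal A$. By steadiness, all weights $1/p(h)$ below are then at most $4/\mu$.

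Compute $\mathrm{cert}$ once for each prefix in the second batch. A trace *charges* a leaf $z$ the amount $c_z(h)(1-\mathrm{cert}(h))/p(h)$, where $h$ is its prefix of the appropriate length. The expected charge is the probability that the tree reaches $z$ with $\mathrm{cert}=0$. Call a tree or subtree *safe* for a set $S$ of traces if $S$ charges each leaf at most $(2\epsilon+\gamma)m$ in total. Safety passes to subsets of $S$.

We run $\mathrm{Find}(s,\text{empty sequence},\text{second batch})$ and prune the result.

> **Algorithm 2** $\mathrm{Find}(j,\sigma,S)$
>
> 1. If $S$ is empty, return a leaf.
> 2. While $j>1$ and $\mathrm{Find}(j-1,\sigma,S\cap\ell)$ succeeds for some literal $\ell$ of the current time that this call has not yet recorded: record $\ell$ with the returned tree, and remove from $S$ the traces satisfying $\ell$.
> 3. If a leaf is safe for $S$, return the recorded branches in order, followed by a leaf.
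> 4. For each $a$ with $\sigma a\in\mathcal A$, let $S_a$ be the traces of $S$ that take $a$ next. If $\mathrm{Find}(j,\sigma a,S_a)$ succeeds, return the recorded branches, followed by $a$ and the returned tree.
> 5. Fail.

**Completeness.** We may assume that $\Pi$ is pruned. By Lemma 5, each of its leaves has expected charge at most $\epsilon$ per trace. So $\Pi$ is safe except with probability $He^{-m\mu\gamma/24}\le\delta/3$.

We show by induction on $j$ and on the remaining horizon that Find succeeds whenever a safe tree of Strahler number at most $j$ exists. Let $S'$ be the set remaining after step 2, and walk down that tree. At each test, one child has Strahler number at most $j-1$. If its literal had not been recorded, the loop would have continued, by induction. So all of $S'$ goes to the other child. We eventually reach a leaf, in which case step 3 succeeds, or an action, in which case step 4 succeeds by induction.

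**Soundness.** By induction, a returned tree is safe and has Strahler number at most $j$. After pruning it has at most $H$ leaves. Such a tree is determined by its binary shape, its tests, and the action sequences of its leaves. There are therefore at most $(4N|\mathcal A|)^H$ such trees.

Fix one that stops with $\mathrm{cert}=0$ with probability $u\ge H\gamma$. A trace charges at most one of its leaves. So its total charge is at most $mu/2$ with probability at most $e^{-mH\mu\gamma/32}$. The factor $H$ here matches the one in the number of trees. For our $m$, with probability $1-\delta/3$ this happens for no such tree. The output has total charge at most $H(2\epsilon+\gamma)m$, and hence $u\le2H(2\epsilon+\gamma)$. Lemma 5 gives the bound on failure.

**Time complexity.** Certification takes time $O(mTt_s)$, and Find does no proof search. Let $C_j$ bound the cost of Find per trace at level $j$, charging calls on empty sets to their callers. Step 4 partitions $S$ and tries at most $|S|+1$ actions, since an empty $S_a$ succeeds at once. A trace thus lies in a chain of at most $T+1$ calls at level $j$, each of which makes at most $36n^2$ calls at level $j-1$. So $C_1=O(T)$ and
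$$C_j\le36n^2(T+1)\,(C_{j-1}+O(1)).$$
Since $36n^2(T+1)\le2N^2$, we get $C_s=O(T(2N^2)^{s-1})$. ∎

The costs of proof search and policy search now add rather than multiply. This answers Juba's question (2016, Section 3.2) about sharing work between proof searches. For fixed $s$, the number of traces is optimal up to its logarithmic factor.

**Proposition 13** Let $T=1$, $\epsilon=0$, $\mu\le1/2$, $n\ge s$ and $\Gamma\le1/8$. Under the hypotheses of Theorem 12, any algorithm that achieves failure probability at most $\Gamma$ with probability $9/10$ needs more than $\binom{n-1}{s-1}\lfloor1/\mu\rfloor/(32\Gamma)$ traces. For $\Gamma=4H\gamma$ and fixed $s$, this is $\Omega(1/(\mu\gamma))$.

**Proof** Let $D=\binom{n-1}{s-1}$, and let $\Pi^*$ be uniform on $k=\lfloor1/\mu\rfloor$ actions. The state is fully observed and consists of $x\in\{0,1\}^{n-1}$ and a goal fluent, initially 0. With probability $8\Gamma$, $x$ is uniform among the $D$ vectors of weight $s-1$, and otherwise $x=0$. For each $x$, one uniformly chosen hidden action sets the goal fluent. The tree that scans $x$ until it has seen $s-1$ ones, or reaches the end, and then takes the hidden action has Strahler number at most $s$. It is 0-supported by the unit clause asserting the goal.

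Suppose that $m\le Dk/(32\Gamma)$. Each nonzero $x$ then occurs at most $k/4$ times in expectation. If $j$ actions were tried at $x$, all untried values of its hidden action give identical data. The learner then succeeds at $x$ with probability at most $(j+1)/k$, whose mean is at most $3/4$. So its average failure rate over the nonzero $x$ has mean at least $1/4$, and exceeds $1/8$ with probability at least $1/7$. In that event its overall failure probability exceeds $\Gamma$. ∎

## 5. Relationship to Other Work

The model is Juba's (2016), and certifying a goal on a partial example by restricting a proof is from Juba (2013). Algorithm 2 is a variant of his adaptation of Ehrenfeucht and Haussler (1989). Its sample bound applies Occam's razor (Blumer et al., 1987) to whole trees instead of to individual branches.

In supervised learning, Kalai et al. (2008) agnostically learn conjunctions in time $2^{\tilde O(\sqrt n)}$ for constant accuracy. Diakonikolas, Kane and Ren (2025) achieve $2^{\tilde O(n^{1/3}\log(1/\gamma))}$, the best published bound that we know of. The exponent $1/3$ and the elimination of variables by heavy examples in Lemma 10 are theirs. Barzilai (2026) uses a sample compression form of this idea. The polynomial is the construction of Kahn, Linial and Samorodnitsky (1996); see also Buhrman et al. (1999).

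Using the learner of Diakonikolas et al. in Theorem 11 would give the exponent $\tilde O(N^{1/3}\log(B/(\mu\gamma)))$. Theorem 6 lowers the power of this logarithm to $2/3$ and removes $\mu$ from it. The removal matters because $1/\mu$ is exponential in $T$ under random-walk exploration.

The identity preceding (4) is the performance difference lemma of Kakade and Langford (2002). Running exponential weights at every state is due to Even-Dar, Kakade and Mansour (2009). Agarwal et al. (2021) observed that value errors then matter only under the competing policy's distribution. The inner loop of Algorithm 1 is the boosting argument of Trevisan, Tulsiani and Vadhan (2009) and Hébert-Johnson et al. (2018). For classification, related boosting methods are due to Kalai and Kanade (2009) and Feldman (2010).

The closest method in reinforcement learning is that of Zanette and Wainwright (2022). They enforce the Bellman equations against a given class of test functions, assuming weak realizability by a given class of value functions. We construct both classes and need no realizability. Brukhim, Hazan and Singh (2022) boost weak policies, with guarantees that depend on a completeness property of the policy class. Jia et al. (2023) study the statistical cost of agnostic policy learning. Golowich, Moitra and Rohatgi obtain quasipolynomial algorithms for observable POMDPs (2022) and for block MDPs decoded by decision trees (2023). Those results restrict the environment, whereas ours restricts only the competing policy.

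## 6. Future Directions

The main remaining question is the best blow-up achievable in polynomial time. Theorem 11 conditionally excludes the factor one, but we have not improved the exponent $s-1$. Awasthi, Blum and Sheffet (2010) achieve a factor of about $n^{1/3}$ for disjunctions, and a comparable result for decision lists would be a natural first step. It would also be useful to know whether Theorem 6 can be achieved in subexponential time from polynomially many traces, or with a tree as the output.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods. *JMLR*, 22, 2021.

P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 24, 1987.

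N. Brukhim, E. Hazan, and K. Singh. A boosting approach to reinforcement learning. In *NeurIPS*, 2022.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inf. Comp.*, 82, 1989.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 34, 2009.

V. Feldman. Distribution-specific agnostic boosting. In *ICS*, 2010.

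N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446, 2022.

N. Golowich, A. Moitra, and D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457, 2023.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

B. Juba. Implicit learning of common sense for reasoning. In *IJCAI*, 2013.

B. Juba. Integrated common sense learning and planning in POMDPs. *JMLR*, 17:1–37, 2016.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

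A. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37, 2008.

O. Kullmann. Investigating a general hierarchy of polynomially decidable classes of CNF's based on short tree-like resolution proofs. ECCC TR99-041, 1999.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

A. Zanette and M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786, 2022.
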